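# Labeled Random Finite Sets and the Critical Attribute Dimension for Identity in Planar Diffusive Crowds

Claude

*Autonomous unpublished manuscript*

Abstract—**Labeled random finite sets allow the multi-object Bayes filter to estimate the identities of objects along with their states. This paper asks how long those estimates remain correct. We consider Poisson populations of independent objects in the plane, with diffusive linear Gaussian motion. Each object has a static attribute in $\mathbb{R}^m$, observed in Gaussian noise of standard deviation $\sigma$. If $m\le 2$, then in the limit of a large uniform crowd, the fraction of objects that any tracker identifies correctly tends to zero with time, for every density and every $\sigma>0$. If $m\ge 3$, the exact labeled Bayes filter keeps this fraction above $1-\varepsilon$ for all time, provided $\sigma$ is below a threshold. The threshold depends on the peak object and clutter intensities, but not on the horizon or the population size, and missed detections, births and deaths are allowed. For $m=1$, identities in a uniform crowd last $\sigma^{-2+o(1)}$ scans as $\sigma\to0$.**

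Index Terms—**Random finite set, labeled filter, object identity, feature-aided tracking, performance limits.**

## I. Introduction

A multi-object tracker has to report which object is where. Vo and Vo [1] placed this task within the random finite set (RFS) framework [2] by introducing labeled RFSs. They showed that the generalized labeled multi-Bernoulli (GLMB) family solves the labeled Bayes recursion exactly. Subsequent work has quantified the truncation error [3] and scaled the filter to very large populations [4]; see [5] for a survey.

An exact posterior need not be informative. When two objects pass close to each other, the posterior divides its mass between the two ways of labeling them afterwards. This effect is known as mixed labeling [6], [7], and it bears on the continuing debate between labeled and trajectory formulations [8], [9]. The usual remedy is to measure an attribute, such as size, amplitude or color, so that later scans can undo the confusion. In a crowd, however, new confusions arise while old ones are still being resolved. Whether labels retain their meaning depends on which process is faster.

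Existing analyses leave this question open. Mori, Chang and Chong [10] predict the accuracy of a single feature-aided association. Kunisky and Niles-Weed [11] prove recovery thresholds for matching two frames, and conjecture how long frame-by-frame matching can follow Brownian particles without attributes. The posterior of a two-frame matching is studied in [12], and consistency of association under increasingly frequent sampling in [13]. Long-run tracking transitions have been investigated for a single walker in noisy images [14], [15], where there is no crowd to confuse it with.

This paper answers the question for diffusive linear Gaussian motion in the plane, with static attributes observed in Gaussian noise. The answer is governed by the dimension $m$ of the attribute.

- With one or two attributes, every tracker eventually loses almost all identities in a large uniform crowd. This holds however sparse the crowd and however small the nonzero attribute noise.
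- With three or more sufficiently accurate attributes, the labeled Bayes filter retains almost all identities, uniformly in time and in the number of objects.

To our knowledge, this critical dimension has not been identified before, and the second statement is the first time-uniform identity guarantee for a crowd of positive density with noisy attributes. It cannot be obtained by showing that association errors never occur, since at a fixed noise level ambiguous encounters keep occurring. We show instead that the errors can be repaired at every time scale. In $d\geq3$ spatial dimensions the same proofs give loss for $m\le2$ and persistence for $m>d$.

Section II describes the model and Section III the performance measure. Sections IV and V treat loss and persistence of identity, and Section VI combines them. Section VII discusses limitations. All proofs are in the Appendix.

## II. Background

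This section recalls the labeled Bayes filter and specifies the model. We write $B(x,r)$ for the closed Euclidean ball with center $x$ and radius $r$.

### A. Labeled Multi-object Filtering

A labeled RFS is a finite set of states carrying distinct labels. A labeled Poisson RFS is obtained by drawing a Poisson number of i.i.d. states and labeling them in order. Under the standard multi-object model with such births, the filtering density at time $k$ is a $\delta$-GLMB [1, Props. 10, 11].

The components of this density are indexed by a label set $I$ and a history $\xi=(\theta_1,\dots,\theta_k)$ of association maps. Here $\theta_t(\ell)$ is the index of the measurement generated by label $\ell$ at time $t$, or $0$ for a missed detection. The weight $\omega^{(I,\xi)}$ is the posterior probability of $(I,\xi)$. Hence the posterior probability that $\ell$ generated measurement $i$ of the scan $Z_k$ is

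$$\sum_{(I,\xi):\ \ell\in I,\ \theta_k(\ell)=i}\omega^{(I,\xi)}.\tag{1}$$

### B. Motion Model

The kinematic state $x=(s,v)$ consists of a position $s\in\mathbb{R}^d$, $d\ge2$, and a finite-dimensional vector $v$, which we call the velocity. It evolves according to

$$v_k=Fv_{k-1}+\zeta_k',\qquad s_k=s_{k-1}+F_0v_{k-1}+F_1v_k+\zeta_k.\tag{2}$$

The sequences $(\zeta_k)$ and $(\zeta'_k)$ are independent, white, centered and Gaussian, with positive definite covariances. The matrix $F$ has spectral radius less than one, and velocities start in their stationary law $\nu$.

Model (2) covers the Gaussian random walk, where $v$ is absent, and the sampled integrated Ornstein–Uhlenbeck process. We use the following standard consequences, in which $C,c>0$ depend only on (2).

- **(M1)** For $0\le k\le t$ and $n>0$, $\Pr(|s_k-s_0|>n\sqrt t)\le Ce^{-cn^2}$.
- **(M2)** The displacement $s_k-s_0$ is a function of the velocities plus the independent term $\zeta_1+\dots+\zeta_k$, whose density is at most $Ck^{-d/2}$.
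- **(M3)** The velocity is a Markov chain, and the law of $(v_0,v_k)$ is within $Ce^{-ck}$ of $\nu\otimes\nu$ in total variation.
- **(M4)** The transition density $f(x_+|x)$ is positive, continuous, and invariant under a common shift of the two positions.

### C. Multi-object Model with Attributes

Each object also has a constant attribute $a\in\mathbb{R}^m$, $m\geq1$. At each time $k\ge0$, a labeled Poisson RFS of objects is born with intensity $\gamma_k(s,a)\,ds\,da\,\nu(dv)$. The objects born at time $0$ form the initial state $\mathbf{X}_0$. Objects move independently and survive each step with probability $p_S\in(0,1]$.

At each time $k\ge1$, each object is detected with probability $p_D\in(0,1]$. A detected object generates a measurement $z=(u,y)$ with likelihood

$$g(z|x,a)=\mathcal{N}(u;s,\Sigma)\,\mathcal{N}(y;a,\sigma^2I_m),\qquad\sigma>0.\tag{3}$$

The scan $Z_k$ consists of these measurements and Poisson clutter of intensity $\kappa_k(u,y)$. The functions $\gamma_k$ and $\kappa_k$ are integrable.

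## III. Identification Accuracy

This section defines the quantity to be bounded and the parameters that control it.

**Definition 1** *An identification rule receives $\mathbf{X}_0$ and $Z_1,\dots,Z_k$, and names at most one measurement of $Z_k$ for each initial label. It succeeds for a label if the named measurement was generated by that object. The* identification accuracy *is*

$$\alpha_k=\max_{\text{rules}}\ \frac{E[\text{number of successes}]}{p_S^k\,p_D\int\gamma_0}.\tag{4}$$

The denominator is the expected number of initial objects detected at time $k$. The maximum is attained by the untruncated $\delta$-GLMB filter, which names the measurement that maximizes (1). Randomization cannot improve on this rule. Thus an upper bound on $\alpha_k$ applies to every tracker, and the accuracy of any rule is a lower bound for the exact labeled filter.

We use the Mecke formula [16, Thm. 4.1] to replace averages over objects by probabilities for one *tagged* object. This object has its initial state drawn from the normalized intensity and is added to an independent copy of the scene. It is conditioned to survive to time $k$ and to be detected then.

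**Definition 2** *The* crowding number *of the model is*

$$\lambda=\sigma^m\Big(\sup_k\sum_{t=0}^kp_S^{k-t}\|\gamma_t\|_\infty+\sup_k\|\kappa_k\|_\infty\Big).\tag{5}$$

It bounds the expected number of measurements in one scan, per unit of spatial volume and per attribute cell of side $\sigma$. It does not involve the extent of the scene.

**Definition 3** *A* uniform crowd *has $\gamma_0(s,a)=\rho\,1_{B(0,L)}(s)\,h(a)$, where $\rho>0$ and $h$ is the density of a probability measure $H$. For such a crowd we write $\bar\alpha_k=\limsup_{L\to\infty}\alpha_k$. Clutter and later births may depend on $L$.*

The limit in $L$ prevents the crowd from simply dispersing before time $k$.

## IV. Loss of Identity

This section bounds the accuracy of every tracker. For a uniform crowd, define

$$J_k(a)=\rho\,p_S^k\sum_{i=1}^k\frac{H\big(B(a,\sigma/\sqrt i)\big)}{1+\log i}.\tag{6}$$

**Proposition 4** *For every $\varepsilon\in(0,1)$ there is a finite $J_\varepsilon$, depending only on $\varepsilon$, $p_D$ and the motion model (2), such that every uniform crowd satisfies*

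$$\bar\alpha_k\le\varepsilon+H\{a:J_k(a)<J_\varepsilon\},\qquad k\ge1.\tag{7}$$

The sum (6) counts confusions that are still unresolved. In the plane, an object meets about $\rho i/\log i$ distinct objects in $i$ scans, in line with the range of a planar random walk [17]. An encounter $i$ scans ago remains unresolved if the two attributes differ by less than about $\sigma/\sqrt i$. For $p_S=1$, the resulting series behaves like $\sum_i i^{-m/2}/\log i$, which diverges exactly when $m\le2$.

The proof exchanges the tails of two trajectories at an encounter. It is a multi-scan counterpart of the two-object exchanges used for lower bounds in [11].

## V. Persistence of Identity

Convergence of (6) does not by itself show that identities persist. To resolve one encounter, a tracker must average the attributes of both objects over a long period, and hence must follow them through all their later encounters. Subsection V-A states that this can be done. Subsections V-B and V-C construct the rule.

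### A. Time-uniform Accuracy

**Proposition 5** *Let $\varepsilon\in(0,1)$ and $\beta>0$. There is $c_0>0$, depending only on $\varepsilon,\beta,m,p_D,\Sigma$ and the motion model (2), such that $\alpha_k\ge1-\varepsilon$ whenever*

$$\lambda\,\max\{1,k^{(d-m)/2+\beta}\}\le c_0.\tag{8}$$

*In particular, if $m>d$ and $\lambda$ is small enough, then $\alpha_k\ge1-\varepsilon$ for all $k\ge1$.*

The last statement follows by taking $\beta=1/2$. The proposition does not assume a uniform crowd, a detection probability close to one, or a minimum separation between objects or between attributes. Knowledge of $\mathbf{X}_0$ can also be dispensed with.

**Proposition 6** *Assume (8) and let $k'\ge1$. There is a randomized rule, using only the model and $Z_{k'},\dots,Z_{k'+k}$, that links each measurement of $Z_{k'}$ to at most one measurement of $Z_{k'+k}$. For a tagged object detected in both scans, it links the object's two measurements with probability at least $1-\varepsilon$.*

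Thus, when $m>d$ and $\lambda$ is small, a label attached to a single detection can be recovered arbitrarily far in the future, as long as the object survives.

### B. Homogenization

Rescale the attributes so that $\sigma=1$, which leaves $\lambda$ unchanged. The rule first simulates additional objects with birth intensities $\|\gamma_k\|_\infty-\gamma_k$, and additional clutter with intensities $\|\kappa_k\|_\infty-\kappa_k$. It adds their measurements to the data. From now on, $Z_k$ denotes the enlarged scan, which is infinite but locally finite.

Everything other than the tagged object is called the *background*. Its measurements in each scan have constant intensity at most $\lambda$ on $\mathbb{R}^{d+m}$. Its law is invariant under shifts of position, shifts of attribute space, and reflection of attribute space about any point. The reflection symmetry ensures that wrongly associated measurements introduce no bias.

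### C. Multi-scale Attribute Estimates

Fix an integer $A\ge\max\{8,8m/\beta\}$ and a large integer $n_0\ge2$. Starting from $t_0=1$ and $\delta_0=n_0$, set

$$n_j=n_0+j,\quad K_j=n_j^A,\quad t_{j+1}=(K_j+1)t_j,\quad r_j=n_j\sqrt{t_j},\quad\delta_{j+1}=\frac{n_j^3}{\sqrt{K_j}}\,\delta_j.\tag{9}$$

Then $\delta_{j+1}\le\delta_j/2$ and $r_{j+1}\ge16r_j$. At level $j$, each measurement $z\in Z_k$ with $k\geq t_j$ receives an attribute estimate $\hat a_j(z)$ of intended precision $\delta_j$. It is computed from the scans in the window $\mathbb{T}_j(k)=\{k-t_j+1,\dots,k\}$.

For $e\in\mathbb{R}^m$ let $\psi(e)=e\min\{1,(4-|e|)_+\}$. For a set $S\subset\mathbb{R}^m$ define, coordinate by coordinate,

$$\Psi(S)=\sup_{e\in S}\psi(e)_+-\sup_{e\in S}\psi(e)_-,$$

where the subscripts denote positive and negative parts and $\Psi(\emptyset)=0$. This function has three properties:

- It is odd, and it ignores points with $|e|\ge4$.
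- If $e$ is the only point of $S$ with norm less than $4$, and $|e|\le3$, then $\Psi(S)=e$.
- There is a constant $\Lambda=\Lambda(m)$ such that $b\mapsto\Psi(S-b)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz, for every $S$.

The score of a candidate attribute $b$, in scan $k$ and region $D\subset\mathbb{R}^d$, is

$$g_{j,k}(b;D)=\Psi\big(\{(\hat a_j(z')-b)/\delta_j:\ z'=(u',y')\in Z_k,\ u'\in D\}\big).$$

The estimates for $z=(u,y)\in Z_k$ are defined recursively, starting from $\hat a_0(z)=y$. To pass from level $j$ to level $j+1$, form

$$G(b)=\frac1{K_j}\sum_{i=1}^{K_j}g_{j,\,k-it_j}\big(b;B(u,r_{j+1})\big).\tag{10}$$

Minimize $|G|$ over the *search ball* $B(\hat a_j(z),\delta_j)$, and let $\hat a_{j+1}(z)$ be the center of the smallest ball containing all minimizers. This center lies in their convex hull.

Finally, let $j^*$ be the level with $t_{j^*}\le k<t_{j^*+1}$. For a label with initial position $s_0$ and attribute $a$, the rule names the measurement $z=(u,y)\in Z_k$ with

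$$|u-s_0|\le r_{j^*+1},\qquad|\hat a_{j^*}(z)-a|\le2\delta_{j^*},\tag{11}$$

provided there is exactly one.

Remark: Hierarchical association is a familiar heuristic [18], and (10) is a variant of redescending M-estimation [19]. The feature needed here is that the precision improves without limit, although the error probability at each level is only bounded by a small constant. The rule is causal and enumerates no association hypotheses.

## VI. The Critical Dimension

In the plane, Propositions 4 and 5 leave no gap in $m$. Define the *identity lifetime* by $T(\sigma)=\inf\{k:\bar\alpha_k<1/2\}$.

**Theorem 7** *Consider a uniform crowd under the model of Section II, with $d=2$, $p_S=1$ and no births after time $0$. Assume that $h$ is bounded, and that the clutter intensity is bounded uniformly in $k$, $L$ and $\sigma$.*

1. *If $m\le2$, then $\lim_{k\to\infty}\bar\alpha_k=0$ for every $\rho>0$ and $\sigma>0$.*
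2. *If $m\ge3$, then $\inf_{k,L}\alpha_k\to1$ as $\sigma\to0$. In particular, $T(\sigma)=\infty$ for all small $\sigma$.*
3. *As $\sigma\to0$, $T(\sigma)=\sigma^{-2+o(1)}$ if $m=1$. If $m=2$, then $T(\sigma)$ is finite but grows faster than every power of $1/\sigma$.*

With one or two attributes, a more accurate sensor only postpones the loss of identity. With three, a fixed accuracy prevents it.

Remark: The smallness condition in part 2 cannot be removed. If $H$ is uniform on the unit cube and $\sigma\le1$, the first term of (6) is at least a constant times $\rho\sigma^m$. By (7), the accuracy is then small whenever $\rho\sigma^m$ is large.

## VII. Conclusion

For diffusive planar crowds with static attributes in Gaussian noise, we have determined when the labels of the multi-object Bayes filter can remain correct indefinitely. Three attribute dimensions are necessary, and they are sufficient at low enough noise.

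The results have several limits. For $d\ge3$, the range $3\le m\le d$ remains open. Undamped constant-velocity and coordinated-turn motions are not diffusive and are not covered. The constant $c_0$ has not been optimized, and the rule of Section V is meant to certify the Bayes filter rather than replace it. Finally, for $m=2$ the sum (6) grows only like $\log\log k$, so the loss of identity in this case may be very slow.

## Appendix

The letters $C,c$ denote positive constants that may change from line to line. They depend only on the quantities permitted in the proposition being proved. In particular, they do not depend on $k$, $j$, $n_0$ or $\lambda$.

**Proof of Proposition 4:** Tell the rule which initial objects survive to time $k$, and remove all other objects and the clutter. What is removed is independent of the survivors and could be simulated, so the accuracy cannot decrease. The survivors form a uniform crowd of density $\rho p_S^k$. We may therefore assume that $p_S=1$ and that there are no births and no clutter. Fix a rule.

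*Rivals.* Call an object *calm* at time $t$ if $|v_{t-1}|$, $|v_t|$ and $|s_t-s_{t-1}|$ are at most $V$. Choose $V$ so that this has probability at least $1-\varepsilon/8$. Two objects *meet* at $t$ if their four velocities at times $t-1,t$ have norm at most $V$, and their four positions form a set of diameter at most $3V$.

For attributes $a,b$ put

$$w(a,b)=\min\{k,\lfloor\sigma^2/|a-b|^2\rfloor\}.$$

Two labels $\ell\ne\ell'$ with these attributes are *rivals* if they meet at some time in $(k-w(a,b),k]$. Let $\tau$ be the first such time.

*Exchanging tails.* Condition on $\mathbf{X}_0$. On the event that $\ell,\ell'$ are rivals, let $\Phi$ exchange their kinematic states, detection indicators and measurements at times $\tau,\dots,k$.

Meeting depends only on the unordered pairs of states, so $\Phi$ preserves rivalry and $\tau$. It is therefore an involution. On each event $\{\tau=t\}$ it permutes coordinates, and so preserves the underlying product of Lebesgue and counting measures. It does not change the scans.

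Let $R_{\ell\ell'}$ be the ratio of the joint density after the exchange to the joint density before it. Let $W_\ell$ be the sum of $R_{\ell\ell'}$ over the rivals of $\ell$, and let $S_\ell$ be the event of success for $\ell$. If $S_\ell$ holds before the exchange, then afterwards the measurement named for $\ell$ belongs to $\ell'$. A change of variables gives

$$E[1_{S_\ell}W_\ell\,|\,\mathbf{X}_0]\le\sum_{\ell'\ne\ell}\Pr(\text{the measurement named for }\ell\text{ belongs to }\ell'\,|\,\mathbf{X}_0)\le1.$$

Sum over $\ell$ and apply the Mecke formula. For every $M>0$ we obtain

$$\alpha_k\le\frac1{p_DM}+\Pr(W<M),\tag{12}$$

where $W$ refers to the tagged object.

*The size of each ratio.* Only the two transition densities at time $\tau$ and the attribute likelihoods at times $\tau,\dots,k$ change under $\Phi$. By (M4) and the definition of meeting, the transitions contribute a factor of at least $c$.

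Condition on all kinematic states, attributes and detection indicators. The attribute factor involves at most $2w(a,b)$ measurements. Its logarithm is therefore Gaussian with mean $-\chi/2$ and variance $\chi$, where $\chi\le2w(a,b)|a-b|^2/\sigma^2\le2$. Its reciprocal has mean $e^\chi\le e^2$.

If the tagged object has $N\geq1$ rivals, then $W^{-1}\le N^{-2}\sum_{\ell'}R_{\ell\ell'}^{-1}$. Markov's inequality yields, for every $n\geq1$,

$$\Pr(W<M)\le\frac{CM}{n}+\Pr(N<n).\tag{13}$$

*The number of rivals.* For any fixed $r$, the ball of radius $r$ about the tagged initial position lies in $B(0,L)$ with probability tending to one. Letting $L\to\infty$ and then $r\to\infty$, it suffices to bound $\Pr(N<n)$ in a crowd of density $\rho$ on all of $\mathbb{R}^d$.

Given the attribute $a$ and the path of the tagged object, $N$ is Poisson. Consider objects with attribute $b$ such that $w=w(a,b)\ge1$. Let $\phi_w$ be the fraction of times in $(k-w,k]$ at which the tagged object is calm. At each such time $t$, it meets every calm object that was within distance $V$ of it at time $t-1$. The expected number of meetings is thus at least $c\rho\,w\phi_w\,H(db)$.

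By the Markov property and (M2), an object that has met the tagged object once has at most

$$1+C\sum_{i<w}i^{-d/2}\le C(1+\log w)$$

expected meetings in the window. Hence the mean of $N$ is at least

$$c\rho\int_{w\ge1}\frac{w\,\phi_w}{1+\log w}H(db)\ \ge\ c\rho\int_{w\ge1}\phi_w\sum_{i=1}^{w}\frac1{1+\log i}\,H(db)\ =\ c\,J_k(a)\,\bar\phi.$$

Here $\bar\phi$ is an average of the $\phi_w$ with weights that do not depend on the path. Since $E[1-\bar\phi\,|\,a]\le\varepsilon/8$, we have $\Pr(\bar\phi<1/2)\le\varepsilon/4$.

Take $M=4/(p_D\varepsilon)$, and then $n$ with $CM/n\le\varepsilon/4$. Choose $J_\varepsilon$ so that a Poisson variable of mean $cJ_\varepsilon/2$ is less than $n$ with probability at most $\varepsilon/4$. Then (12) and (13) give (7). □

The proofs of Propositions 5 and 6 use four lemmas. The first is a Poisson form of a standard variance inequality for symmetric functions of independent variables (cf. [20]).

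**Lemma 8** *Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\mu$. For $i=1,2$, let $\varphi_i$ be a measurable map on a set $\Gamma_i$, such that the image $\mu_i$ of $\mu|_{\Gamma_i}$ is $\sigma$-finite. Suppose that the image of $\mu|_{\Gamma_1\cap\Gamma_2}$ under $\varphi_i$ is at most $q\mu_i$, where $0<q\le1$. If $Y_i$ is a bounded function of $\varphi_i(\Pi\cap\Gamma_i)$, then*

$$|\mathrm{Cov}(Y_1,Y_2)|\le2q\sqrt{\mathrm{Var}\,Y_1\ \mathrm{Var}\,Y_2}.$$

Proof: Let $\Pi'=\Pi\cap\Gamma_1\cap\Gamma_2$. Given $\Pi'$, the $Y_i$ are independent. Their covariance therefore equals that of the variables $E[Y_i|\Pi']=E[Y_i|\varphi_i(\Pi')]$.

Put $M=\lfloor1/q\rfloor\ge1/(2q)$. Realize $\varphi_i(\Pi\cap\Gamma_i)$ as a superposition of $M$ independent Poisson processes of intensity $\mu_i/M$, with $\varphi_i(\Pi')$ forming part of the first. The centered conditional expectations of $Y_i$ given these $M$ processes are projections onto mutually orthogonal subspaces, and they have equal variances. Each variance is thus at most $\mathrm{Var}\,Y_i/M$. By Jensen's inequality, the same bound holds for $E[Y_i|\varphi_i(\Pi')]$. The Cauchy–Schwarz inequality completes the proof. □

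**Lemma 9** *The estimates of Subsection V-C have the following properties.*

*(a) $|\hat a_{j+1}(z)-\hat a_j(z)|\le\delta_j$, and hence $|\hat a_j(z)-y|\le2\delta_0$.*

*(b) They are unchanged by shifts of position, and they commute with shifts and point reflections of attribute space.*

*(c) For $z=(u,y)\in Z_k$, the estimate $\hat a_j(z)$ is determined by $z$ and by those measurements $(u',y')$ in earlier scans of $\mathbb{T}_j(k)$ that satisfy $|u'-u|\le2r_j$ and $|y'-y|\le9j\delta_0$.*

Proof: Parts (a) and (b) follow from the construction. For (c), use induction on $j$. A measurement $z'$ affects (10) on the search ball only if $|u'-u|\le r_{j+1}$ and $|\hat a_j(z')-\hat a_j(z)|<5\delta_j$. By (a), the second condition forces $|y'-y|\le9\delta_0$. It remains to note that $r_{j+1}+2r_j\le2r_{j+1}$, and that the windows $\mathbb{T}_j(k-it_j)$, $0\le i\le K_j$, partition $\mathbb{T}_{j+1}(k)$. □

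We now work in the homogenized scene and assume $\lambda\le1$. The tagged object has attribute $a$ and positions $s_t$. Let $u_t$ be its noisy position, defined whether or not it is detected, and let $z_t^*$ be its measurement when it is detected. We consider only pairs $(j,k)$ for which the tagged object is alive throughout the scans $\mathbb{T}_j(k)$.

Extend each background trajectory before its birth and after its death, using the stationary version of (2). The extension generates no measurements. Under the intensity measure of the background, the position at any fixed time has Lebesgue distribution. It is independent of the velocities, increments, attribute and life span.

Let $\mathcal{E}_j(k)$ be the union of three events.

- **(E1)** $|u_t-s_k|>r_j/4$ for some $t\in\mathbb{T}_j(k)$.
- **(E2)** When estimates are computed from the background alone, some background measurement $z'\in Z_k$ has $|u'-s_k|\le3r_{j+1}$ and $|\hat a_j(z')-a|\le6\delta_j$.
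- **(E3)** Some background object lies outside $B(s_k,6r_j)$ at time $k$, but generates during $\mathbb{T}_j(k)$ a measurement with $|u'-s_k|\le5r_j$ and $|y'-a|\le9(j+1)\delta_0$.

Put $P_j=\sup_k\Pr(\mathcal{E}_j(k))$. Call a background measurement $z'$ a *level-$j$ impostor* if $|\hat a_j(z')-a|\le6\delta_j$, where the estimate is computed from all the data.

**Lemma 10** *(a) There is a constant $C(n_0)$ such that, for every $k\ge1$,*

$$\sum_{j:\,t_j\le k}K_jP_j\le Cn_0^{-2}+C(n_0)\,\lambda\max\{1,k^{(d-m)/2+\beta}\}.\tag{14}$$

*(b) Outside $\mathcal{E}_j(k)$, scan $k$ has no level-$j$ impostor with $3r_j<|u'-s_k|\le3r_{j+1}$.*

*(c) Outside $\mathcal{E}_0(k)\cup\dots\cup\mathcal{E}_j(k)$, it has no level-$j$ impostor with $|u'-s_k|\le3r_{j+1}$.*

Proof: (a) By (M1) and the Gaussian position noise, (E1) has probability at most $Ct_je^{-cn_j^2}$.

A measurement in (E3) lies more than $r_j$ from the position of its object at time $k$. Since $(j+1)\delta_0\le n_j^2$, the expected number of such measurements is at most $C\lambda t_jr_j^dn_j^{2m}e^{-cn_j^2}$. As $t_j\le n_j^{(A+1)n_j}$, both bounds are at most $Cn_j^{-3}/K_j$.

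For (E2), consider the points $(u',\hat a_j(z'))$ computed from the background alone. They are independent of the tagged object, and they form a stationary point process by Lemma 9(b). They are boundedly displaced from the measurements, so comparing counts in large cubes shows that their intensity is at most $\lambda$. Thus (E2) has probability at most $C\lambda r_{j+1}^d\delta_j^m$.

From (9),

$$\delta_j\sqrt{t_j}\le n_0\prod_{i<j}\sqrt2\,n_i^3\le n_0\prod_{i<j}K_i^{4/A}\le n_0t_j^{4/A}.$$

Also $t_j\ge2^j$, so $K_jr_{j+1}^d\le C(n_0)t_j^{d/2+\beta/4}$. Since $4m/A\le\beta/2$, it follows that

$$K_jr_{j+1}^d\delta_j^m\le C(n_0)\,t_j^{(d-m)/2+\beta}\,2^{-j\beta/4}.$$

Summing over $j$ gives (14).

(b) Outside (E1), a measurement with $|u'-s_k|>3r_j$ is more than $2r_j$ from every tagged measurement in the window. By Lemma 9(c), its estimate equals the one computed from the background alone. The claim follows because (E2) does not occur.

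(c) For $j=0$, the conclusion of (b) holds without the lower bound on the distance, because $\hat a_0(z')=y'$. Moreover, a level-$j$ impostor is also a level-$(j-1)$ impostor, since $6\delta_j+\delta_{j-1}\le6\delta_{j-1}$. Now apply (b) at levels $0,\dots,j$, whose regions cover $B(s_k,3r_{j+1})$. □

Fix a level $j$ and write $D_k=B(s_k,3r_j)$. Call scan $k$ *dirty* if either of the following holds:

- it contains a level-$j$ impostor with position in $D_k$;
- the tagged object is detected, and $u_k\notin D_k$ or $|\hat a_j(z_k^*)-a|>\delta_j$.

Let $V_k$ be the indicator that scan $k$ is dirty, and let $U_k=g_{j,k}(a;D_k)$. Let $\tilde V_k$ and $\tilde U_k$ be the same quantities, recomputed after deleting every background object that lies outside $B(s_k,6r_j)$ at time $k$. Then

$$(\tilde U_k,\tilde V_k)=(U_k,V_k)\quad\text{outside }\mathcal{E}_j(k).\tag{15}$$

To see this, note that a measurement with $|y'-a|>8\delta_0$ has its estimate more than $6\delta_j$ from $a$ in both computations. For the other measurements in $D_k$, Lemma 9(c) and the absence of (E3) show that nothing relevant has been deleted.

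**Lemma 11** *Let $k_i=k-it_j$ for $1\le i\le K_j$. Let $\bar U$ and $\bar V$ be the averages of $\tilde U_{k_i}$ and $\tilde V_{k_i}$ over these $i$. Then*

$$E|\bar U|^2+\mathrm{Var}\,\bar V\le Cn_j^3/K_j.$$

Proof: Let $Y_i$ denote either $\tilde V_{k_i}$ or a fixed coordinate of $\tilde U_{k_i}$. These variables are bounded by a constant. Let $\mathcal{T}$ be the kinematic path of the tagged object, and take $i,i'$ with $\Delta=|i-i'|\ge2$.

Given $\mathcal{T}$, the variable $Y_i$ has two inputs. The first consists of the clutter, and of the tagged object's detection indicators and measurement noise, during $\mathbb{T}_j(k_i)$. These inputs are independent across $i$ and independent of the background objects. We can average them out without changing the conditional covariance.

The second input comes from the set $\Gamma_i$ of background objects that lie in $B(s_{k_i},6r_j)$ at time $k_i$. It consists of their records $\varphi_i$, meaning their attributes, states and measurements during $\mathbb{T}_j(k_i)$.

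The two windows are separated by at least $(\Delta-1)t_j$ steps. The noises $\zeta_t$ in this gap are independent of either record taken alone. By (M2), given the record in one window, the position at the last time of the other has density at most $C(\Delta t_j)^{-d/2}$. Lemma 8 therefore applies with

$$q=\min\{1,\ Cr_j^d(\Delta t_j)^{-d/2}\}\le Cn_j^2/\Delta,$$

where we used $d\ge2$. Hence $|\mathrm{Cov}(Y_i,Y_{i'}|\mathcal{T})|\le Cn_j^2/\Delta$.

Reflecting attribute space about $a$ preserves the law of the scene given $\mathcal{T}$, and changes the sign of $\tilde U_{k_i}$. Thus $E[\tilde U_{k_i}|\mathcal{T}]=0$.

By shift invariance, $E[\tilde V_{k_i}|\mathcal{T}]$ depends only on the tagged object's position increments within $\mathbb{T}_j(k_i)$. By (M3), these conditional means have covariance at most $Ce^{-c\Delta}$.

Consequently $|\mathrm{Cov}(Y_i,Y_{i'})|\le Cn_j^2/\Delta$ in all cases. Summing over $i,i'$ gives the bound $Cn_j^2(1+\log K_j)/K_j\le Cn_j^3/K_j$. □

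**Proof of Proposition 5:** Let $j^*$ be the level used in (11), and put

$$\eta=\min\Big\{\frac\varepsilon3,\ \frac{p_D}{16(1+\Lambda)}\Big\},\qquad e_j=\sup_t\Pr\big(|\hat a_j(z_t^*)-a|>\delta_j\ \big|\ \text{detection at }t\big).$$

We choose $n_0$ large first and $c_0\le1$ small afterwards. By (8) and (14), this can be done so that

$$\sum_{j\le j^*}K_jP_j\le\eta/4.\tag{16}$$

We show by induction that $e_j\le\eta$ for all $j\le j^*$. The initial value $e_0$ is the probability that a standard Gaussian vector in $\mathbb{R}^m$ has norm greater than $n_0$, which is small for large $n_0$.

*A likely event.* Suppose the claim holds up to level $j<j^*$. In this step, $k$ denotes any scan at which level $j+1$ is defined, and $k_i=k-it_j$. By (15), Lemma 10(c) and (16),

$$E\bar V\le e_j+\sum_{i\le j}P_i\le2\eta.$$

Let $\mathcal{G}$ be the event that all of the following hold:

- none of $\mathcal{E}_{j+1}(k),\mathcal{E}_j(k_1),\dots,\mathcal{E}_j(k_{K_j})$ occurs;
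- the tagged object is detected in at least $p_DK_j/2$ of the scans $k_i$;
- $\bar V\le4\eta$ and $|\bar U|\le p_Dn_j^3/(8\sqrt{K_j})$.

This event is independent of detection at time $k$. Chebyshev's inequality, Lemma 11 and $A\ge8$ give

$$\Pr(\mathcal{G}^c)\le P_{j+1}+K_jP_j+Cn_j^{-3}.\tag{17}$$

*Improving the precision.* Suppose that $\mathcal{G}$ holds and that $|\hat a_j(z_k^*)-a|\le\delta_j$. Then $a$ lies in the search ball of $z_k^*$, and every $b$ in that ball satisfies $|b-a|\le2\delta_j$. For such $b$, only tagged measurements and level-$j$ impostors contribute to (10).

Since (E1) occurs at neither level, $u_{k_i}\in D_{k_i}$ and $|u_k-s_{k_i}|\le r_{j+1}/2+r_j/4$. Hence

$$D_{k_i}\subset B(u_k,r_{j+1})\subset B(s_{k_i},3r_{j+1}).$$

By Lemma 10(b), the $i$th term of (10) equals $g_{j,k_i}(b;D_{k_i})$. In particular, $G(a)=\bar U$ by (15).

If scan $k_i$ is not dirty, this term equals $(\hat a_j(z^*_{k_i})-b)/\delta_j$ when the tagged object is detected, and zero otherwise. If the scan is dirty, the term is still $\Lambda/\delta_j$-Lipschitz in $b$. At most a fraction $4\eta$ of the scans are dirty, so

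$$|G(b)-G(a)|\ge\Big(\frac{p_D}2-4\eta-4\eta\Lambda\Big)\frac{|b-a|}{\delta_j}\ge\frac{p_D|b-a|}{4\delta_j}.$$

Every minimizer $b$ has $|G(b)|\le|G(a)|$. It therefore satisfies

$$|b-a|\le8\delta_j|\bar U|/p_D\le\delta_{j+1}.$$

The same bound holds for $\hat a_{j+1}(z_k^*)$, which lies in the convex hull of the minimizers.

*Closing the induction.* We have shown that $e_{j+1}$ exceeds $e_j$ by at most the right side of (17). Summing over levels and using (16),

$$e_{j+1}\le e_0+\eta/2+Cn_0^{-2}\le\eta,$$

provided $n_0$ was chosen large enough. This choice does not depend on $j$.

*Identification.* Return to the final scan $k$, and suppose that the following hold:

- $|\hat a_{j^*}(z_k^*)-a|\le\delta_{j^*}$;
- none of $\mathcal{E}_0(k),\dots,\mathcal{E}_{j^*}(k)$ occurs;
- both $u_k$ and $s_k$ lie within $r_{j^*+1}$ of $s_0$.

Then $z_k^*$ satisfies (11). Any other measurement satisfying (11) would be a level-$j^*$ impostor within $2r_{j^*+1}$ of $s_k$, which Lemma 10(c) excludes. Since $k<t_{j^*+1}$, (M1) and (16) bound the failure probability by $\eta+\eta/4+Ce^{-cn_0^2}$. For large $n_0$ the last term is at most $\eta/2$, so the total is less than $2\eta\le\varepsilon$.

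The bound holds for every initial position and attribute, and the Mecke formula gives $\alpha_k\ge1-\varepsilon$. □

**Proof of Proposition 6:** The bound on $e_j$ used (M1)–(M3), the Poisson structure and symmetries of the background, and the intensity bound in each scan. All of these are preserved by time reversal.

Apply the time-reversed construction to the given measurement $z^*_{k'}$, using scans $k',\dots,k'+t_{j^*}-1$. It yields an estimate $a'$ with $|a'-a|\le\delta_{j^*}$, except with probability $\eta$. Since $t_{j^*}\le k$, neither this window nor $\mathbb{T}_{j^*}(k'+k)$ contains the opposite end scan. Conditioning on detection at both ends therefore does not affect the bounds.

Now apply (11) to $Z_{k'+k}$, with $(s_0,a)$ replaced by $(u_{k'},a')$. If both estimates are accurate, the tagged measurement passes the attribute test. Any other measurement that passes it has its estimate within $3\delta_{j^*}$ of $a$, and is thus an impostor. The identification step above applies unchanged, and the failure probability is at most $3\eta\le\varepsilon$. □

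**Proof of Theorem 7:** By the Lebesgue differentiation theorem, for $H$-almost every $a$ there is $c(a)>0$ such that $H(B(a,r))\ge c(a)r^m$ for all $r\le1$. Hence

$$J_k(a)\ge c(a)\,\rho\,\sigma^m\sum_{\max\{1,\sigma^2\}\le i\le k}\frac{i^{-m/2}}{1+\log i}.\tag{18}$$

For $m\le2$ this tends to infinity with $k$. Proposition 4 gives $\limsup_k\bar\alpha_k\le\varepsilon$ for every $\varepsilon$, which proves part 1.

The assumptions give $\lambda\le C_1\sigma^m$, with $C_1$ independent of $L$ and $\sigma$. Part 2 follows from Proposition 5 with $\beta=1/2$.

For part 3, apply Proposition 5 with $\varepsilon=1/4$ and any $\beta>0$. For small $\sigma$ and some $c_\beta>0$, it gives

$$T(\sigma)\ge c_\beta\,\sigma^{-2/(1+2\beta)}\quad(m=1),\qquad T(\sigma)\ge c_\beta\,\sigma^{-2/\beta}\quad(m=2).$$

Finiteness follows from part 1. Finally, let $m=1$ and $k=\lceil\sigma^{-2-\beta}\rceil$. Then (18) gives $J_k(a)\ge c(a)\rho\sigma\sqrt k/(1+\log k)$, which tends to infinity as $\sigma\to0$. By Proposition 4, $T(\sigma)\le k$ for all small $\sigma$. Since $\beta$ is arbitrary, the proof is complete. □
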